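\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{rem}[prop]{Remark}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:} }
\newcommand{\QED}{\hfill$\blacksquare$\medskip}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\e}{\varepsilon}

\title{The critical regularity in the Central Limit Theorem for functions of Brownian motions in the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the functional Central Limit Theorem for independent copies of $f(\Theta_t)$, where $\Theta$ is a stationary Brownian motion in the unit sphere of $\mathbb{R}^n$, $n\geq3$, and $f$ is continuous. It holds if $f\in H^1$, but it may fail for a function which lies in every $H^s$, $s<1$. For $0<s<1$, it holds if $f\in H^s$ has modulus of continuity $o((\log\log 1/\delta)^{-1/2})$, and $o$ cannot be replaced by $O$. More generally, we find the critical uniform modulus for each $L^2$ modulus which is rougher than that of $H^1$ and satisfies the Dudley--Fernique condition. The results also apply to a fixed starting point, on time intervals away from $0$.
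\end{abstract}

\section{Introduction}

We continue the study begun by Vakeroudis and Yor in \cite{VY}. Let $\Theta^{(1)},\Theta^{(2)},\ldots$ be independent copies of a Brownian motion in the unit sphere $S=S_{n-1}$, $n\geq3$. For a continuous function $f:S\to\mathbb{R}$, put:
\[
Z^K_t(f)\equiv\frac1{\sqrt K}\sum_{k=1}^K\left(f(\Theta^{(k)}_t)-E\left[f(\Theta^{(k)}_t)\right]\right).
\]
In \cite{VY}, stochastic calculus is used to identify the limit of this process when $f$ is a coordinate. The authors ask, with reference to It\^o \cite{Ito}, for which functions a functional Central Limit Theorem (CLT) remains available. We determine how far $f$ may be from smooth, when its regularity is measured by a Sobolev norm, or by a pair of moduli of continuity, one uniform and one in $L^2$.

Two sufficient conditions follow from earlier work. The theorem of Jain and Marcus \cite{JM} applies when the uniform modulus of $f$ satisfies the Dudley--Fernique condition, e.g. when it is $O((\log1/\delta)^{-\beta})$ with $\beta>1/2$; see \cite{AGOZ} for refinements in terms of local suprema. The forward-backward martingale decomposition of Lyons and Zheng \cite{LZ} applies when $f\in H^1$. In the negative direction, Hahn \cite{Hahn} found the bounds on mean square increments which imply the CLT for arbitrary processes, but her counterexamples are built for the purpose and are not functions of Brownian motion. Kuelbs, Kurtz and Zinn \cite{KKZ} showed that the CLT for the indicators of half-lines fails for linear Brownian motion started at $0$, because of the initial time.

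In Section \ref{secpre} we fix the notation. In Section \ref{secCLT} we attach to an $L^2$ modulus $\rho$, subject to (\ref{D}) below, the scales $\delta_k$ defined by:
\[
\delta_k=\sqrt k\,\rho(\delta_k)\,\delta_{k-1}.
\]
Theorem \ref{main} states that the CLT holds for all functions with $L^2$ modulus $O(\rho)$ and uniform modulus $O(\omega)$ if and only if $\sqrt k\,\omega(\delta_k)\to0$. Thus any positive amount of Sobolev regularity below $H^1$ moves the threshold to $(\log\log1/\delta)^{-1/2}$.

Section \ref{secex} contains the counterexamples. It also shows that $H^1$, the natural domain of the martingale method, cannot be enlarged by weakening the spectral weight $l^2$ to any $o(l^2)$: the fluctuations may then be almost of order $\sqrt K$ in every time interval, although the limiting Gaussian process has H\"older paths (Theorem \ref{sob}). The reason is that, at certain exceptional times, all $K$ motions sit on peaks of $f$, different groups of motions using peaks of different widths.

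The positive results are proved for the stationary motion. For a fixed starting point they hold on $[t_0,T]$, $t_0>0$, and also on $[0,T]$ if $f$ is Lipschitz near that point. This and the other technical matters are left to the Appendix. Our conditions are necessary and sufficient for classes of functions; we do not characterize the individual functions which satisfy the CLT.

\section{Brownian motion in the sphere and two moduli of continuity}\label{secpre}

Put $d=n-1\geq2$. We write $\dist$ for the geodesic distance, $\mu$ for the uniform probability on $S$, and $\|\cdot\|_p$ for the norm of $L^p(\mu)$. The constants $c,C>0$ may depend on $n$ and on the fixed data of a statement, but never on $K$ or on a scale. As in \cite{VY}, $\Theta$ solves:
\begin{equation}\label{sde}
d\Theta_t=dB_t-(\Theta_t\cdot dB_t)\,\Theta_t-\frac{n-1}2\,\Theta_t\,dt .
\end{equation}
In particular, from any starting point:
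\begin{equation}\label{mom}
E\Big[\sup_{s\leq t}\dist(\Theta_s,\Theta_0)^4\Big]\leq Ct^2 .
\end{equation}
The semigroup $P_t=e^{t\Delta/2}$ has a positive continuous density $p_t$ with respect to $\mu$. For $0<t\leq1$ (see e.g. \cite{LY}):
\begin{equation}\label{heat}
p_t(x,y)\leq Ct^{-d/2},\qquad\text{and}\qquad p_t(x,y)\geq ct^{-d/2}\ \text{ if }\dist(x,y)\leq3\sqrt t .
\end{equation}

Unless otherwise stated, $\Theta_0$ has law $\mu$. Let $\CC$ be the set of continuous $f$ such that $Z^K(f)$ converges in law in $C([0,1])$. For a path $z$ on $[0,1]$, put $\|z\|=\sup_t|z_t|$ and $\osc_h(z)=\sup_{|t-s|\leq h}|z_t-z_s|$. The finite dimensional marginals always converge, and the standard tightness criterion for sums of iid processes \cite[Section 2.3]{VW} reads:
\begin{equation}\label{tight}
f\in\CC\iff\lim_{h\to0}\limsup_{K\to\infty}E\left[\osc_h(Z^K(f))\right]=0 .
\end{equation}
Lipschitz functions satisfy the CLT for every initial law, by (\ref{mom}) and Kolmogorov's criterion. Hence:
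\begin{equation}\label{approx}
\inf_{F\text{ smooth}}\ \limsup_{K\to\infty}E\|Z^K(f-F)\|=0\ \Longrightarrow\ f\in\CC .
\end{equation}

Let $\Pi_l$ be the projection on the spherical harmonics of degree $l$, and $\lambda_l=l(l+d-1)/2$. The uniform modulus and the $L^2$ modulus of $f$ are defined by:
\begin{align*}
\omega_f(\delta)&\equiv\sup\{|f(x)-f(y)|:\dist(x,y)\leq\delta\},\\
\rho_f(\delta)^2&\equiv E\left[(f(\Theta_{\delta^2})-f(\Theta_0))^2\right]=2\sum_l(1-e^{-\lambda_l\delta^2})\|\Pi_lf\|_2^2 .
\end{align*}
From (\ref{mom}) and $\omega_f(a\delta)\leq(1+a)\omega_f(\delta)$, we get:
\begin{equation}\label{om}
\rho_f(\delta)\leq C\omega_f(\delta),\qquad\|f-P_{\delta^2}f\|_\infty\leq C\omega_f(\delta),
\end{equation}
while the spectral expression gives:
\begin{equation}\label{rh}
\rho_f(\delta)\leq\min(2\|f\|_2,\delta\|\nabla f\|_2),\quad\|f-P_{\delta^2}f\|_2\leq\rho_f(\delta),\quad\|\nabla P_{\delta^2}f\|_2\leq\frac{\rho_f(\delta)}{\delta}.
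\end{equation}
The space $H^s$ is defined by $\sum_ll^{2s}\|\Pi_lf\|_2^2<\infty$. For $0<s\leq1$, every $f\in H^s$ satisfies $\rho_f=O(\delta^s)$. Conversely, this bound implies $f\in H^{s'}$ for $s'<s$, and $f\in H^1$ if $s=1$.

Finally, we recall the inequality of Lyons and Zheng \cite{LZ}. Let $X=(\Theta^{(1)},\ldots,\Theta^{(K)})$ and let $F$ be smooth on $S^K$. Denote by $M$ and $\hat M$ the martingale parts of $F(X_t)$ and of $F(X_{1-t})$, in the forward and backward filtrations. By reversibility the drifts cancel in:
\[
2(F(X_t)-F(X_0))=M_t-(\hat M_1-\hat M_{1-t}).
\]
Doob's inequality then yields, with an absolute constant $C$:
\begin{equation}\label{LZ}
E\Big[\sup_{t\leq1}F(X_t)^2\Big]\leq C\int_{S^K}\left(F^2+|\nabla F|^2\right)d\mu^{\otimes K}.
\end{equation}

\section{A Central Limit Theorem up to the critical modulus}\label{secCLT}

For $u$ smooth, (\ref{LZ}) gives $E\|Z^K(u)\|^2\leq C(\|u\|_2^2+\|\nabla u\|_2^2)$. Take $u=P_sf-P_tf$, let $s\to0$ and then $t\to0$. By (\ref{approx}), we recover the fact that
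\begin{equation}\label{H1}
\text{every continuous function in $H^1$ belongs to $\CC$.}
\end{equation}

We now go below $H^1$. A \emph{modulus} is a continuous nondecreasing function $\omega:(0,1]\to(0,\infty)$ such that $\omega(0+)=0$ and $\omega(\delta)/\delta$ is nonincreasing. Let $\rho$ be a modulus such that:
\begin{equation}\label{D}
\lim_{\delta\to0}\frac{\rho(\delta)}\delta=\infty,\qquad\int_0^\infty\rho(e^{-L})\frac{dL}{\sqrt L}<\infty .
\end{equation}
The other cases are simpler. If the first condition fails, $\rho_f=O(\rho)$ means $f\in H^1$. If the second one (the Dudley--Fernique condition) fails, even $\omega_f=O(\rho)$ does not ensure that the Gaussian limit is continuous; see Appendix \ref{apD}.

By monotonicity:
\begin{equation}\label{half}
\sqrt L\,\rho(e^{-L})\leq2\int_{L/2}^L\rho(e^{-u})\frac{du}{\sqrt u}\underset{L\to\infty}{\longrightarrow}0 .
\end{equation}
We may therefore multiply $\rho$ by a constant so that $\sqrt L\rho(e^{-L})<1/e$ for all $L\geq0$. Put $\delta_0=1$, and let $\delta_k$ be the largest solution of:
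\begin{equation}\label{scales}
\frac{\rho(\delta_k)}{\delta_k}=\frac1{\sqrt k\,\delta_{k-1}},\qquad k\geq1 .
\end{equation}
If $\delta_{k-1}\leq e^{-(k-1)}$, then $\rho(\delta)/\delta$ is smaller than the right-hand side at $\delta=\delta_{k-1}/e$. So, by induction, $\delta_k$ exists and $\delta_k\leq\delta_{k-1}/e$.

\begin{theo}\label{main}
Let $n\geq3$, let $\rho$ be a modulus which satisfies (\ref{D}), and define $(\delta_k)$ as above.

\noindent a) If $\rho_f=O(\rho)$ and $\sqrt k\,\omega_f(\delta_k)\to0$, then $f\in\CC$.

\noindent b) If $\omega$ is a modulus with $\limsup_k\sqrt k\,\omega(\delta_k)>0$, there is a function $f$ with $\rho_f=O(\rho)$ and $\omega_f=O(\omega)$ such that, for every initial law and all $0\leq a<b$, the sequence $(Z^K(f))$ is not tight in $C([a,b])$.
\end{theo}

\begin{cor}\label{examples}
Write $L=\log(1/\delta)$, and let $\log^*L$ be the number of logarithms needed to bring $L$ below $1$. Let $\omega$ be a modulus. In each of the following cases, $\CC$ contains all $f$ with $\rho_f=O(\rho)$ and $\omega_f=O(\omega)$ if and only if $\omega=o(\omega_*)$ as $\delta\to0$:
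\[
\begin{array}{l|l}
\rho(\delta)&\omega_*(\delta)\\ \hline
L^{-\beta},\quad\beta>1/2&(L/\log L)^{-1/2}\\
\exp(-L^\beta),\quad0<\beta<1&L^{-(1-\beta)/2}\\
\delta^s,\quad0<s<1&(\log L)^{-1/2}\\
\delta L^\beta,\quad\beta>0&(\log^*L)^{-1/2}
\end{array}
\]
In particular, for $0<s<1$, every $f\in H^s$ with $\omega_f(\delta)=o((\log\log1/\delta)^{-1/2})$ belongs to $\CC$, and this is false with $O$ in place of $o$.
\end{cor}

\pf{Corollary \ref{examples}} With $L_k\equiv\log(1/\delta_k)\geq k$, equation (\ref{scales}) becomes:
\begin{equation}\label{psi}
\psi_k\equiv L_k-L_{k-1}=-\log\rho(\delta_k)-\tfrac12\log k .
\end{equation}
In the four cases this gives, respectively, $\psi_k\asymp\log L_k$, $\psi_k\sim L_k^\beta$, $L_{k-1}\sim(1-s)L_k$ and $L_{k-1}\asymp\log L_k$. Each time, it follows that $k\asymp\omega_*(\delta)^{-2}$ for $\delta_{k+1}\leq\delta\leq\delta_k$, and Theorem \ref{main} applies. For the counterexample in $H^s$, take $\rho(\delta)=\delta^{s'}$ with $s<s'<1$. \QED

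Both parts of the Theorem use the scales at which $L_k$ doubles. Put $k_0=0$, $k_1=1$, $k_{j+1}=\min\{k:L_k\geq2L_{k_j}\}$, and, for $j\geq1$:
\[
\e_j\equiv\delta_{k_j},\qquad\ell_j\equiv\log(1/\e_j),\qquad\varphi_j\equiv\psi_{k_j},\qquad m_j\equiv\ell_j/\varphi_j .
\]
As we shall see, about $m_j$ motions can be found together on peaks of width $\e_j$. The next Lemma is proved in Appendix \ref{apscales}.

\begin{lem}\label{lemscales}
We have $\varphi_j\to\infty$ and $\ell_j/k_j\to\infty$. Moreover, for $j\geq1$:
\begin{gather}
\ell_{j+1}\geq2\ell_j,\qquad k_{j+1}\leq5k_j,\qquad k_j\leq\ell_j\leq2k_j\varphi_j,\qquad1\leq\varphi_j\leq\ell_j,\label{s1}\\
\tfrac13(k_{j+1}-k_j)\leq m_j\leq4(k_j-k_{j-1}),\label{s2}\\
\sqrt{k_j}\,\rho(\e_j)=e^{-\varphi_j},\qquad\e_j^{-1}\leq e^{-\varphi_{j+1}}/\e_{j+1}\leq\e_j^{-2}.\label{s3}
\end{gather}
\end{lem}

Applying (\ref{LZ}) to an exponential, we obtain a maximal inequality in which the gradient enters only through its logarithm.

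\begin{prop}\label{max}
Let $a>0$ and $1\leq\varphi\leq\ell$. Let $u$ be smooth, with $\int u\,d\mu=0$ and:
\[
\|u\|_\infty\leq a,\qquad\|u\|_2\leq ae^{-\varphi},\qquad\|\nabla u\|_2\leq ae^{3\ell}.
\]
Then, for all $K$, with an absolute constant $C$:
\begin{equation}\label{maxineq}
E\|Z^K(u)\|\leq Ca\left\{e^{-\varphi}\sqrt\ell+\frac{\ell}{\varphi\sqrt K}+\sqrt{\frac\ell\varphi}\left(\frac\ell K\right)^{1/4}1_{\{\ell<K\}}\right\}.
\end{equation}
\end{prop}

\pf{Proposition \ref{max}} For $\theta>0$, put $y=K\theta^2e^{\theta-2\varphi}$ and:
\[
F(x_1,\ldots,x_K)=\exp\Big(\frac\theta{2a}\sum_{k=1}^Ku(x_k)\Big).
\]
Since $u$ is centered, $z\equiv\int e^{\theta u/a}d\mu$ lies between $1$ and $1+\theta^2e^{\theta-2\varphi}$. Hence $\int F^2=z^K\leq e^y$, and:
\[
\int|\nabla F|^2=\frac{K\theta^2}{4a^2}z^{K-1}\int|\nabla u|^2e^{\theta u/a}d\mu\leq K\theta^2e^{\theta+6\ell}e^y\leq ye^{8\ell+y}.
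\]
Using (\ref{LZ}) for $u$ and for $-u$, we find $E\exp(\theta\sqrt K\|Z^K(u)\|/a)\leq Ce^{8\ell+2y}$. By Jensen's inequality:
\[
E\|Z^K(u)\|\leq\frac{Ca(\ell+y)}{\theta\sqrt K}.
\]
If $K\leq\ell e^\varphi$, take $\theta=\varphi/2$. Then $y\leq\ell$, and we get the second term of (\ref{maxineq}).

If $K>\ell e^\varphi$, take $\theta=\min(1,e^\varphi\sqrt{\ell/K})$. Then $y\leq e\ell$, and we get the bound $Ca(e^{-\varphi}\sqrt\ell+\ell/\sqrt K)$. In this case $\varphi\leq\log(K/\ell)\leq\sqrt{K/\ell}$, so that $\ell/\sqrt K\leq\sqrt{\ell/\varphi}\,(\ell/K)^{1/4}$. \QED

\pf{Theorem \ref{main} a)} We may assume $\rho_f\leq\rho/2$. Put $f_j=P_{\e_j^2}f$ and $u_j=f_{j+1}-f_j$. Fix $\kappa\in(0,1)$. By (\ref{om}) and Lemma \ref{lemscales}, there is $I$ such that, for $j\geq I$:
\[
\|f-f_j\|_\infty\leq\frac\kappa{2\sqrt{k_j}},\qquad\varphi_j-\log\frac1\kappa\geq\frac{\varphi_j}2\geq1,\qquad\e_j\leq\kappa .
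\]
The intervals $(\ell_j/2,\ell_j)$ are disjoint, so (\ref{half}) allows us to assume also that $\sum_{j\geq I}\sqrt{\ell_j}\rho(\e_j)\leq\kappa$. From (\ref{rh}) and (\ref{s3}):
\[
\|u_j\|_2\leq\rho(\e_j)=\frac{e^{-\varphi_j}}{\sqrt{k_j}},\qquad\|\nabla u_j\|_2\leq\frac{\rho(\e_{j+1})}{\e_{j+1}}\leq\frac{e^{2\ell_j}}{\sqrt{k_j}}.
\]
Thus, for $j\geq I$, Proposition \ref{max} applies to $u_j$ with $a=\kappa/\sqrt{k_j}$, $\ell=\ell_j$ and $\varphi=\varphi_j-\log(1/\kappa)$. By (\ref{s2}) we have $\ell/\varphi\leq8(k_j-k_{j-1})$, whence:
\[
E\|Z^K(u_j)\|\leq C\left\{\sqrt{\ell_j}\rho(\e_j)+\kappa\frac{\sqrt{k_j}-\sqrt{k_{j-1}}}{\sqrt K}+\kappa\left(\frac{\ell_j}K\right)^{1/4}1_{\{\ell_j<K\}}\right\}.
\]
Let $K\geq k_I$, and let $J$ be the first index with $k_J>K$. Summing over $I\leq j<J$, the second terms telescope and the third ones are dominated by a geometric series. So $E\|Z^K(f_J-f_I)\|\leq C\kappa$, with $C$ absolute. Finally, $\|Z^K(f-f_J)\|\leq2\sqrt K\|f-f_J\|_\infty\leq\kappa$. Since $f_I$ is smooth and $\kappa$ is arbitrary, (\ref{approx}) gives $f\in\CC$. \QED

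\section{Functions for which the Central Limit Theorem fails}\label{secex}

We now prove Theorem \ref{main} b), together with the following result, which shows that (\ref{H1}) is optimal.

\begin{theo}\label{sob}
Let $n\geq3$, let $w(l)\geq0$ satisfy $w(l)=o(l^2)$, and let $\gamma_K\to0$. There is a continuous function $f$ such that:

\noindent a) $\sum_lw(l)\|\Pi_lf\|_2^2<\infty$, and $\nabla f\in L^p$ for every $1\leq p<2$;

\noindent b) for every initial law, almost surely, for all $0\leq a<b$:
\[
\max_{[a,b]}Z^K(f)-\min_{[a,b]}Z^K(f)\geq\gamma_K\sqrt K\qquad\text{for all large }K .
\]
\end{theo}

\begin{rem}
The Law of Large Numbers in $C([a,b])$ gives $\max_{[a,b]}|Z^K(f)|=o(\sqrt K)$ a.s. for every continuous $f$, so no worse failure is possible. On the other hand, with $w(l)=l^2/\log(l+2)$, the function $f$ lies in every $H^s$, $s<1$. The stationary Gaussian process which is the limit of the marginals then has H\"older paths of every order less than $1/2$.
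\end{rem}

The functions are made of many small peaks. In Lemma \ref{targets} b), these have small total volume and prescribed total capacity, as in the ``crushed ice'' problem \cite{RT}. The exceptional times are found in nested time intervals, an idea familiar from the fast points of Brownian motion \cite{OT}; see also \cite{BHPS} for exceptional times of dynamical iid sequences.

Let $g:S\to[0,1]$ be Lipschitz. We call $g$:
\begin{itemize}
\item a \emph{$(\nu,\eta,t)$-target} if $g=1$ within distance $\eta$ of a closed set $A$ such that, from any starting points, the first time when $\nu$ independent motions are all in $A$ has expectation at most $t$;
\item a \emph{$(K,h)$-trap} if, from any starting points, with probability at least $1-h$ there is a time $s\leq h$ such that $g(\Theta^{(k)}_s)=1$ for all $k\leq K$.
\end{itemize}
The targets that we need are built in Appendix \ref{aptargets}:

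\begin{lem}\label{targets}
For $R$ small enough, there are targets $g$ with $\Lip(g)\leq R^{-2}$ of the following two kinds, the constants depending only on $n$.

\noindent a) For $R\leq\beta\leq1$ and $\nu\geq1$: a $(\nu,R^2,R^2(C/\beta)^{\nu+1})$-target with
\[
\|g\|_2^2+R^2\|\nabla g\|_2^2\leq C\beta .
\]
b) For $1\leq\Lambda\leq1/R$: a $(1,R^2,C/\Lambda)$-target with
\[
\|g\|_2^2+R^2\|\nabla g\|_2^2\leq C\Lambda R^2,\qquad\mu(g>0)\leq C\Lambda R^2\log(1/R).
\]
\end{lem}

A group of motions which has reached its target has no time to leave it while the following groups reach much finer ones.

\begin{lem}\label{chain}
If $g_j$ is a $(\nu_j,\eta_j,t_j)$-target for $1\leq j\leq q$, then $\max_jg_j$ is a $(K,h)$-trap, with:
\[
K=\sum_j\nu_j,\qquad h=\Big(\sum_jt_j\Big)^{1/2}+C\sum_j\frac{\nu_j}{\eta_j^2}\sum_{i>j}t_i .
\]
\end{lem}

\pf{Lemma \ref{chain}} Divide the motions into groups of sizes $\nu_1,\ldots,\nu_q$. Put $\tau_0=0$, and let $\tau_j$ be the first time $t\geq\tau_{j-1}$ when the whole $j$-th group is in the set $A_j$ attached to $g_j$. The strong Markov property gives $E[\tau_j-\tau_{j-1}]\leq t_j$, and so $P(\tau_q>h)\leq(\sum_jt_j)^{1/2}$. By (\ref{sde}), the drift of $|\Theta_t-x|^2=2-2x\cdot\Theta_t$ is at most $n-1$ for $x\in S$. Optional stopping gives, for a motion of the $j$-th group:
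\[
P\left(\dist(\Theta_{\tau_q},\Theta_{\tau_j})>\eta_j\right)\leq C\eta_j^{-2}E[\tau_q-\tau_j]\leq C\eta_j^{-2}\sum_{i>j}t_i .
\]
Outside these events, the time $s=\tau_q$ has the required property. \QED

\begin{prop}\label{hump}
For $i\geq1$, let $G_i$ be a $(K_i,h_i)$-trap and let $0<\alpha_{i+1}\leq\alpha_i/10$. Put $f=\sum_i\alpha_iG_i$ and $F_i=\sum_{j<i}\alpha_jG_j$, and assume that:
\begin{equation}\label{vi}
v_i\equiv\|G_i\|_2+\sqrt{h_i}\left(1+\frac{\Lip(F_i)}{\alpha_i}\right)\quad\text{is summable.}
\end{equation}
Then, for every initial law and every $t_0>0$, almost surely, for all large $i$ and all $K\leq K_i$:
\[
\max_{t_0\leq t\leq t_0+h_i}\left(Z^K_t(f)-Z^K_{t_0}(f)\right)\geq\frac{\alpha_i\sqrt K}2 .
\]
\end{prop}

\pf{Proposition \ref{hump}} For fixed $i$, the variables
\[
V_k=G_i(\Theta^{(k)}_{t_0})+\frac1{\alpha_i}\max_{t_0\leq t\leq t_0+h_i}\left|F_i(\Theta^{(k)}_t)-F_i(\Theta^{(k)}_{t_0})\right|
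\]
are iid, and $E[V_k]\leq Cv_i$ by (\ref{mom}) and because $\Theta_{t_0}$ has a bounded density. Their averages form a reverse martingale. Hence, outside an event of probability at most $Cv_i$, we have $K^{-1}\sum_{k\leq K}V_k\leq1/10$ for all $K$. Outside another event of probability at most $h_i$, there is $\tau\in[t_0,t_0+h_i]$ with $G_i(\Theta^{(k)}_\tau)=1$ for all $k\leq K_i$. By the Borel--Cantelli Lemma, both properties hold for all large $i$.

The function $\sum_{j>i}\alpha_jG_j$ takes its values in $[0,\alpha_i/9]$. Therefore, for $K\leq K_i$:
\[
\frac1K\sum_{k\leq K}\left(f(\Theta^{(k)}_\tau)-f(\Theta^{(k)}_{t_0})\right)\geq\alpha_i\left(1-\frac1{10}-\frac19\right).
\]
The same estimates give $|E[f(\Theta_t)]-E[f(\Theta_{t_0})]|\leq\alpha_i(Cv_i+1/9)$ for all $t\in[t_0,t_0+h_i]$. Since $1-1/10-2/9>1/2$, the result follows. \QED

\pf{Theorem \ref{sob}} Consider the norms:
\[
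N_i(u)=\Big(\sum_lw(l)\|\Pi_lu\|_2^2\Big)^{1/2}+\|u\|_2+\|\nabla u\|_{2-1/i}.
\]
Let $u$ run through Lipschitz functions with values in $[0,1]$, such that $\|\nabla u\|_2$ stays bounded and $\mu(u>0)\to0$. Then $N_i(u)\to0$. For the last two terms, this is H\"older's inequality. For the first one, note that for every $\kappa>0$ its square is at most $\kappa\|\nabla u\|_2^2+C_\kappa\|u\|_2^2$.

We claim that, for all $i,K$ and $h>0$, there is a $(K,h)$-trap $G$ with $N_i(G)\leq2^{-i}$. We choose successively targets $g_1,\ldots,g_K$ from Lemma \ref{targets} b), with parameters $(\Lambda_k,R_k)$ and times $t_k=C/\Lambda_k$. At step $k$, first take $\Lambda_k$ so large that:
\[
t_k\leq\frac{h^2}{4K},\qquad Ct_k\sum_{j<k}R_j^{-4}\leq\frac h{2K},
\]
with the constant of Lemma \ref{chain}. As $R_k\to0$, the function $u_k=(g_k-\max_{j<k}g_j)^+$ (with $u_1=g_1$) has bounded energy, and $\mu(u_k>0)\to0$. So we can fix $R_k$ such that $N_i(u_k)\leq2^{-i}/K$. By Lemma \ref{chain}, $G=\max_kg_k=\sum_ku_k$ proves the claim.

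Now put $\alpha_i=10^{-i}$, and choose $K_1<K_2<\cdots$ so that $\gamma_K\leq\alpha_{i+1}/2$ for $K>K_i$. Choose successively $(K_i,h_i)$-traps $G_i$ with $N_i(G_i)\leq2^{-i}$, and with $h_i$ so small that $v_i\leq2^{1-i}$. Then $f=\sum_i\alpha_iG_i$ is continuous and satisfies a). Proposition \ref{hump}, used for all rational $t_0>0$ and $K_{i-1}<K\leq K_i$, gives b). \QED

For Theorem \ref{main} b), we must trap about $k$ motions without using any scale finer than $\delta_k$.

\begin{prop}\label{sharp}
In the setting of Theorem \ref{main}, there are numbers $s_J\to0$ such that, for each large $J$, there is a $(K,h)$-trap $G$ with:
\[
K\geq ck_J,\quad h\leq Ce^{-ck_J},\quad\Lip(G)\leq\frac1{\e_J},\quad\|G\|_2\leq s_J,\quad\rho_G\leq s_J\sqrt{k_J}\,\rho .
\]
\end{prop}

\pf{Proposition \ref{sharp}} For each large $j$, we take a target $g_j$ from Lemma \ref{targets} with $R=\e_j$.

If $m_j\geq10$, we use a) with $\beta=e^{-4\varphi_j}\geq\e_j$ and $\nu_j=\lfloor m_j/10\rfloor$. Since $\varphi_j\to\infty$, the expected time is at most $\exp(-2\ell_j+5\varphi_j(\nu_j+1))\leq\e_j$.

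If $m_j<10$, we use b) with $\Lambda=1/\e_{j-1}$, and $\nu_j=1$. By (\ref{s3}), $\Lambda R^2\leq\e_{j-1}e^{-2\varphi_j}$.

In both cases, $g_j$ is a $(\nu_j,\e_j^2,C\e_{j-1})$-target, $m_j/20\leq\nu_j\leq\ell_j$, and:
\begin{equation}\label{gj}
\|g_j\|_2+\e_j\|\nabla g_j\|_2\leq C\zeta_je^{-\varphi_j},\qquad\zeta_j\equiv e^{-\varphi_j}+\sqrt{\e_{j-1}}.
\end{equation}
Using (\ref{rh}), (\ref{s3}) and the fact that $\rho$ is a modulus, we deduce:
\begin{equation}\label{rhogj}
\rho_{g_j}(\delta)\leq C\zeta_j\sqrt{k_j}\,\rho(\e_j)\min(1,\delta/\e_j)\leq C\zeta_j\sqrt{k_j}\,\rho(\delta).
\end{equation}

Let $I$ be the largest index with $k_I\leq k_J/2$; then $k_I\geq k_J/10$. By (\ref{s2}), $\sum_{I\leq j<J}m_j\geq k_J/6$. Hence some residue class $\mathcal J$ modulo $4$ in $\{I,\ldots,J-1\}$ satisfies $\sum_{j\in\mathcal J}m_j\geq k_J/24$. Put $G=\max_{j\in\mathcal J}g_j$. Then $\Lip(G)\leq\e_{J-1}^{-2}\leq1/\e_J$. By Lemma \ref{chain}, $G$ is a trap with $K\geq k_J/480$ and:
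\[
h\leq C\sqrt{\e_{I-1}}+C\sum_{j\geq I}\ell_j\e_j^{-4}\e_{j+3}\leq C\sqrt{\e_{I-1}}\leq Ce^{-k_J/100},
\]
where we used $\e_{j+3}\leq\e_j^8$ and $\ell_{I-1}\geq k_{I-1}\geq k_J/50$.

Finally, for $I\leq j<J$, (\ref{s1}) gives:
\[
\varphi_j\geq\frac{\ell_j}{2k_j}\geq2^{j-I}\frac{\ell_I}{20k_I}.
\]
Since $\ell_I/k_I\to\infty$, we have $\sum_{I\leq j<J}\zeta_j\to0$ as $J\to\infty$. Now $G\leq\sum_{\mathcal J}g_j$ and $|G(x)-G(y)|\leq\sum_{\mathcal J}|g_j(x)-g_j(y)|$. So the last two bounds follow from (\ref{gj}) and (\ref{rhogj}), with $s_J=C\sum_{I\leq j<J}\zeta_j$. \QED

\pf{Theorem \ref{main} b)} Since $k_{J+1}\leq5k_J$, the hypothesis provides infinitely many $J$ with $k_J^{-1/2}\leq C\omega(\e_J)$. We select $J_1<J_2<\cdots$ among them, put $\alpha_i=k_{J_i}^{-1/2}$, and let $G_i$ be the $(K_i,h_i)$-trap given by Proposition \ref{sharp} for $J=J_i$. Both $h_i$ and $\e_{J_i}$ are exponentially small in $k_{J_i}$. Hence, taking each $J_i$ large enough in turn, we ensure that:
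\[
\alpha_{i+1}\leq\frac{\alpha_i}{10},\qquad\frac{\alpha_{i+1}}{\e_{J_{i+1}}}\geq\frac{2\alpha_i}{\e_{J_i}},\qquad s_{J_i}\leq2^{-i},\qquad v_i\leq2^{1-i}.
\]
Let $f=\sum_i\alpha_iG_i$. Then $\rho_f\leq\sum_is_{J_i}\rho\leq\rho$, and:
\[
\omega_f(\delta)\leq\sum_{i:\,\e_{J_i}\leq\delta}\alpha_i+\delta\sum_{i:\,\e_{J_i}>\delta}\frac{\alpha_i}{\e_{J_i}}.
\]
Each sum is at most twice its largest term. As $\alpha_i\leq C\omega(\e_{J_i})$ and $\omega$ is a modulus, we get $\omega_f\leq C\omega$.

On the other hand, $\alpha_i\sqrt{K_i}\geq c$. Fix $t_0\in(a,b)$. By Proposition \ref{hump}, almost surely $Z^{K_i}(f)$ oscillates by at least $c/2$ on $[t_0,t_0+h_i]$ for all large $i$. Since $h_i\to0$, the sequence is not tight in $C([a,b])$. \QED

\appendix
\section{Appendix}

\subsection{The sequence of scales}\label{apscales}

\pf{Lemma \ref{lemscales}} We know that $1\leq\psi_k\leq L_k$ and $L_k\geq k$. By (\ref{half}), $e^{-\psi_k}\leq\sqrt{L_k}\rho(\delta_k)\to0$. So $\psi_k\to\infty$ and $L_k/k\to\infty$. For $i\leq k$, (\ref{psi}) gives $\psi_i\leq\psi_k+\frac12\log(k/i)$. Consequently:
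\begin{equation}\label{quasi}
\psi_i\leq2\psi_k\ \text{ if }i\leq k\leq5i,\qquad L_k\leq k\psi_k+\tfrac12\log\frac{k^k}{k!}\leq2k\psi_k .
\end{equation}
Thus $L_{5k}-L_k\geq2k\psi_k\geq L_k$, which shows $k_{j+1}\leq5k_j$ and completes (\ref{s1}).

By (\ref{quasi}) and the definition of $k_{j+1}$, with $\ell_0=0$:
\[
\ell_j\leq2(\ell_j-\ell_{j-1})\leq4(k_j-k_{j-1})\varphi_j,\qquad(k_{j+1}-1-k_j)\frac{\varphi_j}2\leq L_{k_{j+1}-1}-\ell_j<\ell_j .
\]
Since $m_j\geq1$, these give (\ref{s2}). The equality in (\ref{s3}) is (\ref{psi}). Lastly, $e^{-\varphi_{j+1}}/\e_{j+1}=\exp(L_{k_{j+1}-1})$, and $\ell_j\leq L_{k_{j+1}-1}<2\ell_j$. \QED

\subsection{Construction of the targets}\label{aptargets}

For $0<r\leq1$, fix a maximal $r$-separated subset of $S$, and let $D_r(x)$ be the distance from $x$ to it. This set has at most $Cr^{-d}$ points, and $D_r\leq r$.

\pf{Lemma \ref{targets}} a) Take $r=R\beta^{-1/d}\in[R,1]$, and:
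\begin{equation}\label{bump}
A=\{D_r\leq R\},\qquad g=\min\left(1,(3-D_r/R)^+\right).
\end{equation}
Then $\Lip(g)\leq1/R$ and $\mu(g>0)\leq C(R/r)^d=C\beta$, which gives the bounds on the norms. By (\ref{heat}), $P_x(\Theta_{r^2}\in A)\geq c\beta$ for all $x$. Observing the $\nu$ motions at the multiples of $r^2$, we see that the expected time is at most $r^2(c\beta)^{-\nu}$. Since $d\geq2$, we have $r^2\leq R^2/\beta$.

b) Let $a\leq r/2$ and $\dist(x,y)\leq r$, and let $V$ be the time spent in the closed ball $B(y,a)$ during $[0,r^2]$. By (\ref{heat}):
\[
E_x[V]\geq cr^2(a/r)^d,\qquad\sup_zE_z[V]\leq\int_0^{r^2}\min(1,Ca^dt^{-d/2})\,dt .
\]
By the strong Markov property, the probability of hitting this ball by time $r^2$ is at least the ratio of these two quantities. That is at least $c(a/r)^{d-2}$ if $d\geq3$, and $c/\log(r/a)$ if $d=2$. Repeating the trial, the expected hitting time of $\{D_r\leq a\}$ is at most:
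\begin{equation}\label{hit}
Cr^da^{2-d}\quad(d\geq3),\qquad Cr^2\log(r/a)\quad(d=2).
\end{equation}

For $d\geq3$, use (\ref{bump}) with $r^d=R^{d-2}/\Lambda$. Then $(R/r)^d=\Lambda R^2\leq R$, and all the assertions follow, with $a=R$ in (\ref{hit}).

For $d=2$, take $r^{-2}=\Lambda\log(1/R)$, and:
\[
A=\{D_r\leq R^2\},\qquad g=\min\left(1,\frac{\log^+(2R/D_r)}{\log(1/R)}\right).
\]
Then $g=1$ on $\{D_r\leq2R^2\}$, $\Lip(g)\leq R^{-2}$, and (\ref{hit}) with $a=R^2$ gives the time $C/\Lambda$. Integration in polar coordinates around each of the at most $Cr^{-2}$ centers yields:
\[
\mu(g>0)\leq\frac{CR^2}{r^2},\qquad\|g\|_2^2\leq\frac{CR^2}{r^2\log^2(1/R)},\qquad\|\nabla g\|_2^2\leq\frac C{r^2\log(1/R)},
\]
which imply the stated bounds. \QED

\subsection{The Dudley--Fernique condition}\label{apD}

We use the theorem of Marcus and Shepp \cite{MS}: if a stationary Gaussian process $Z$ has continuous paths and $\sigma(h)^2=E[(Z_h-Z_0)^2]$ is increasing, then $\int_{0+}\sigma(h)h^{-1}(\log1/h)^{-1/2}dh<\infty$. Here $\sigma(h)=\rho_f(\sqrt h)$. So, with $r_j=\exp(-2^j)$:
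\begin{equation}\label{MS}
f\in\CC\ \Longrightarrow\ \sum_{j\geq0}2^{j/2}\rho_f(r_j)<\infty .
\end{equation}

\begin{prop}\label{notD}
If $\rho$ is a modulus for which the integral in (\ref{D}) diverges, there is $f\notin\CC$ with $\omega_f=O(\rho)$, and hence $\rho_f=O(\rho)$.
\end{prop}

\pf{Proposition \ref{notD}} Put $b_j=\rho(r_j)-\rho(r_{j+1})$. Since $\sum_j2^{j/2}\rho(r_j)=\infty$, we have $\sum_j2^{j/2}b_j=\infty$, and the sum over $\mathcal J=\{j:b_j\geq2^{-j}\}$ is still infinite. Let $Y_j=D_{r_j}/r_j$ and $f=\sum_{\mathcal J}\xi_jb_jY_j$, with independent symmetric signs $\xi_j$. Then:
\[
\omega_f(\delta)\leq\sum_{j\in\mathcal J}b_j\min(1,\delta/r_j).
\]
The terms with $r_j\leq\delta$ add up to at most $\rho(\delta)$. If $i$ is the last index of $\mathcal J$ with $r_i>\delta$, the others add up to at most $\delta(b_i/r_i+\rho(1)r_i^{-1/2})\leq C\delta b_i/r_i\leq C\rho(\delta)$.

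By (\ref{heat}), from any starting point each of the sets $\{Y_j\leq1/8\}$ and $\{Y_j\geq3/8\}$ contains $\Theta_{r_j^2}$ with probability at least $c$. So $\rho_{Y_j}(r_j)\geq c$. Changing the sign $\xi_j$ and using the triangle inequality, we see that $\rho_f(r_j)\geq cb_j$ with probability at least $1/2$, for each $j\in\mathcal J$. Hence, for every $N$, with probability at least $1/4$:
\[
\sum_j2^{j/2}\rho_f(r_j)\geq\frac c4\sum_{j\in\mathcal J,\,j\leq N}2^{j/2}b_j .
\]
Letting $N\to\infty$, the series in (\ref{MS}) diverges for some choice of signs. \QED

\subsection{The case of a fixed starting point}\label{apstart}

\begin{prop}\label{start}
Let $f$ be continuous, let $0<t_0<T$, and let all the motions start from $x_0\in S$.

\noindent a) $Z^K(f)$ converges in law in $C([t_0,T])$ if and only if $f\in\CC$.

\noindent b) If $f\in\CC$ is Lipschitz near $x_0$, the convergence holds in $C([0,T])$.
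\end{prop}

\pf{Proposition \ref{start}} Let $Y,Y'$ be uniformly bounded continuous processes on a compact interval, with $\mathrm{law}(Y')\leq A\,\mathrm{law}(Y)$ for some integer $A$. We first check that the CLT for $Y$ implies the CLT for $Y'$. The law of $Y$ is a mixture in which that of $Y'$ has weight $1/A$. For large $K$, with probability at least $1/2$, at least $K$ of $2AK$ copies of $Y$ come from this component. With independent symmetric signs $\xi_k$, Jensen's inequality gives:
\[
E\Big[\osc_h\Big(\sum_{k\leq K}\xi_kY'_k\Big)\Big]\leq2E\Big[\osc_h\Big(\sum_{k\leq2AK}\xi_kY_k\Big)\Big].
\]
The means of $Y$ and $Y'$ are continuous, so symmetrization and the criterion (\ref{tight}), which holds for any such process, prove our assertion.

a) By stationarity, the interval $[0,1]$ in the definition of $\CC$ may be replaced by any other one. Since $p_{t_0}(x_0,\cdot)$ is bounded above and below, the comparison applies in both directions on $[t_0,T]$.

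b) Subtracting a Lipschitz function, we may assume that $f$ vanishes on a small cap $U$ centered at $x_0$. Let $\tau$ be the exit time from $U$. Whether $\Theta_0$ is equal to $x_0$ or uniform in $U$, the point $\Theta_\tau$ is uniform in $\partial U$ and independent of $\tau$. Thus the conditional law of $f(\Theta_\cdot)$ given $\tau$ is the same in both cases.

In the first case, $\tau$ has a bounded density on $(0,T]$: the function $P_x(\tau\leq t)$, extended by $0$ to $t\leq0$, solves the heat equation in $\mathbb{R}\times U$, hence is smooth. In the second case, the Dirichlet eigenfunction expansion gives $P(\tau>t)=\sum_ia_ie^{-\theta_it}$, with $a_i\geq0$ and $\theta_i>0$. So the density of $\tau$ is bounded below on $(0,T]$, and $P(\tau>T)>0$. Therefore the law of $(f(\Theta_t),t\leq T)$ from $x_0$ is at most a constant times its stationary law, and the comparison applies. \QED

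\end{document}
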